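# A Short Proof and a Correction of the Convergence Theorem for Global ALI-G+

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Polyak methods choose their step size by comparing the sampled loss with a target value. Global ALI-G+ learns this target online. The main theorem of *Faking Interpolation Until You Make It* bounds its error on smooth convex problems by an $O(1/T)$ term plus a term that decays geometrically with the number of target updates. We show that this theorem is false as stated, so no proof at full strength exists. We then prove the same bound, under the same hypotheses and with the same constants, with one additional term. This term vanishes when the target is a lower bound on every sample loss, which the original argument needs but does not ensure. The core of our proof is the sum of two elementary inequalities, and the error floor it yields is attained.

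## 1 Introduction

The Polyak step size (Polyak, 1969) requires the optimal value of the loss. When a model interpolates its data this value is zero, a fact used by ALI-G (Berrada et al., 2020) and SPS (Loizou et al., 2021). For other problems, Paren et al. (2022) propose ALI-G+, which maintains approximate optimal values (AOVs) during training. Their only theorem concerns global ALI-G+, in which all samples share one AOV. Its proof divides the iterations into two classes, bounds each class separately, and uses a stopping rule to keep the AOV below the optimal value.

In this work, we replace that argument with a single inequality that holds for every iteration and every value of the AOV. The division of the iterations, the upper bound on the AOV and the stopping rule all become unnecessary.

The inequality also exposes a term that is missing from the original statement. We confirm this with two counterexamples. In the first, which has one parameter and two samples, the algorithm stops moving at a suboptimal point while the claimed bound tends to zero. In the second, the stages have a fixed length and no choice of step sizes in $[0,\eta]$ achieves the claimed bound. What we prove is therefore a corrected theorem. It gives back the original bound when the AOV lies below every sample loss, and in the full-batch setting.

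## 2 Related Works

Earlier analyses fall into three groups, according to the target they use.

**Lower Bounds on Each Loss.** Berrada et al. (2020) and Loizou et al. (2021) analyse capped Polyak steps whose target is zero or the infimum of the sampled loss. Orvieto et al. (2022) and Schaipp et al. (2026) allow any lower bound on that infimum. These proofs are the closest to ours. We use their standard outline, which is to expand the squared distance to a minimiser and telescope. For such targets and our range of step sizes, the method is constant step size SGD, and our result is essentially Theorem 3.4 of Loizou et al. (2021). However, a global AOV need not remain a lower bound on each loss.

**Targets Above the Infimum.** Garrigos et al. (2023) and Gower et al. (2025) obtain exact convergence when each sample's loss at the optimum is known. Orabona & D'Orazio (2025) treat general non-negative convex surrogates, including $\max\{\ell-c,0\}$. Their Theorem 3 assumes that the surrogate is Lipschitz or self-bounded, and neither property follows from smoothness of $\ell$ when $c>\inf\ell$. They and Orvieto et al. (2022) also give small examples on which other Polyak methods fail to converge. Our first counterexample is in this spirit.

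**Learned Targets.** In the deterministic setting, Hazan & Kakade (2019) improve a lower bound by averaging it with the best value found. Paren et al. (2022) adapt this scheme to stochastic steps. Our Lemma 3 is the contraction argument of those two works, with the assumption that the target remains a lower bound removed.

## 3 Preliminaries

References to numbered items of Paren et al. (2022) are to the anonymous review version, which is the version we examined.

**Loss Function.** Each sample $z$ of a finite training set $\mathcal Z$ has a loss $\ell_z:\mathbb R^d\to[0,\infty)$. Every $\ell_z$ is convex and $\beta$-smooth, so for all $u,w$,

$$0\le \ell_z(u)-\ell_z(w)-\nabla\ell_z(w)^\top(u-w)\le\tfrac\beta2\|u-w\|^2. \tag{1}$$

We write $m_z\triangleq\inf_w\ell_z(w)$ and $x_+\triangleq\max\{x,0\}$.

**Learning Task.** The objective is $f\triangleq\mathbb E_z[\ell_z]$, without weight decay. It has a minimiser $w_\star$, and $f_\star\triangleq f(w_\star)$.

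**The Global ALI-G+ Algorithm.** Fix $0<\eta\le\frac1{2\beta}$ and $\phi>1$, and let $q\triangleq\frac{\phi}{\phi+1}$. The algorithm runs in stages $k=0,1,2,\dots$, with initial AOV $\tilde f^0=0$. Stage $k$ starts from a point $w_0$ and takes $T\ge1$ steps. Each step draws an independent sample $z_t$, computes $g_t\triangleq\nabla\ell_{z_t}(w_t)$ and sets

$$w_{t+1}=w_t-\gamma_tg_t,\qquad \gamma_t\triangleq\max\left\{\min\left\{\eta,\frac{\ell_{z_t}(w_t)-\tilde f^k}{\|g_t\|^2}\right\},0\right\}. \tag{2}$$

If $g_t=0$ the iterate does not move, and we put $\gamma_t=\eta$. The stage outputs the point $\bar w^k$ with the smallest value of $f$ among $w_1,\dots,w_T$. The AOV then becomes

$$\tilde f^{k+1}=q\tilde f^k+(1-q)f(\bar w^k). \tag{3}$$

The original description does not say whether a stage restarts from the initial point or continues from the previous output. We cover both.

The length $T$ may be fixed in advance or chosen by the rule in Algorithm 3 of Paren et al. Given an upper bound $R$ on the initial distance to $w_\star$, that rule ends the stage once the best iterate so far satisfies

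$$T+1>\frac{\phi+1}{\eta(\phi-1)}\cdot\frac{R^2}{f(\bar w^k)-\tilde f^k}. \tag{4}$$

A zero denominator is read as making the right-hand side infinite.

**The Claimed Bound.** Theorem 1 of Paren et al. asserts that, after $K$ AOV updates,

$$f(\bar w^K)-f_\star\le\frac{\|w_0-w_\star\|^2}{\eta(T+1)}+q^Kf_\star. \tag{$\mathcal C$}$$

Their proof takes expectations, so we read $(\mathcal C)$ in expectation. They also assume that $\ell_z(w_\star)\le\epsilon$ for all $z$. This is no restriction, since $\epsilon$ is arbitrary and does not appear in $(\mathcal C)$. Numbering the stages from one would only shrink the last term, so our counterexamples refute that reading too.

## 4 Convergence of Global ALI-G+

**Motivation.** Equation (16) of Paren et al. concludes that $\gamma_t=\eta$ whenever $\ell_{z_t}(w_t)\ge\tilde f^k$. It uses $\ell_{z_t}(w_t)-\tilde f^k\ge\ell_{z_t}(w_t)$, which fails for every positive AOV.

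For a non-constant loss, that conclusion holds at all points exactly when $\tilde f^k\le m_z$. Sufficiency follows from Lemma 1 below. Conversely, a non-constant convex function is unbounded above. So if $\tilde f^k>m_z$, the loss equals $\tilde f^k$ at some point with non-zero gradient, and the step size there is zero. A valid proof must therefore allow every step size in $[0,\eta]$.

**Theorem 1** (Corrected Bound after $K$ Updates)**.** *In the setting of Section 3, condition on the stages before stage $K$, and let $w_0$ be the starting point of stage $K$. Define*

$$\rho_K\triangleq\mathbb E_z\Big[\max\big\{\ell_z(w_\star)-m_z,\ \tilde f^K-\ell_z(w_\star)\big\}\Big].$$

*Then for every fixed $T\ge1$,*

$$\mathbb E[f(\bar w^K)]-f_\star\le\frac{\|w_0-w_\star\|^2}{\eta(T+1)}+\rho_K, \tag{5}$$

*and*

$$0\le\rho_K\le q^Kf_\star+2\,\mathbb E_z\big[(\tilde f^K-m_z)_+\big]. \tag{6}$$

*More generally, if $T\ge1$ is a stopping time with finite mean, then*

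$$\mathbb E\Big[(T+1)\big(f(\bar w^K)-f_\star-\rho_K\big)\Big]\le\frac{\|w_0-w_\star\|^2}{\eta}. \tag{7}$$

Rule (4) gives a bounded stopping time when $\tilde f^K<f_\star$. In all cases, (7) applies to that rule truncated at any fixed horizon.

### 4.1 Proof of Theorem 1

We use three short lemmas. The first is standard.

**Lemma 1** (Gradient Bound)**.** *For all $z$ and $w$, we have $\eta\|\nabla\ell_z(w)\|^2\le\ell_z(w)-m_z$.*

*Proof.* Let $g=\nabla\ell_z(w)$. By (1),

$$m_z\le\ell_z(w-g/\beta)\le\ell_z(w)-\tfrac1{2\beta}\|g\|^2\le\ell_z(w)-\eta\|g\|^2.\qquad\square$$

**Lemma 2** (One Step with an Arbitrary AOV)**.** *Consider a step (2), and write $a=\ell_{z_t}(w_t)$, $b=\ell_{z_t}(w_\star)$, $c=\tilde f^k$ and $m=m_{z_t}$. Then $D_t\triangleq\|w_t-w_\star\|^2$ satisfies*

$$D_{t+1}-D_t\le-\eta(a-b)+\eta\max\{b-m,\ c-b\}.$$

*Proof.* Write $\gamma=\gamma_t\in[0,\eta]$ and $g=g_t$. We have

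$$\gamma\big(\eta\|g\|^2-(a-m)\big)\le0,\qquad(\eta-\gamma)\big((a-c)-\gamma\|g\|^2\big)\le0.$$

The first inequality follows from Lemma 1. The second holds because, in (2), $\gamma<\eta$ forces $\gamma\|g\|^2\ge a-c$. Their sum is

$$\gamma^2\|g\|^2\le\gamma(a-m)-(\eta-\gamma)(a-c).$$

Convexity gives $g^\top(w_t-w_\star)\ge a-b$, and hence

$$\begin{aligned}
D_{t+1}-D_t&=-2\gamma\,g^\top(w_t-w_\star)+\gamma^2\|g\|^2\\
&\le-2\gamma(a-b)+\gamma(a-m)-(\eta-\gamma)(a-c)\\
&=-\eta(a-b)+\gamma(b-m)+(\eta-\gamma)(c-b).
\end{aligned}$$

The weights $\gamma$ and $\eta-\gamma$ are non-negative and sum to $\eta$, which proves the claim. $\square$

**Lemma 3** (Growth of the AOV)**.** *On every run, $f_\star-\tilde f^K\le q^Kf_\star$.*

*Proof.* Since $f(\bar w^k)\ge f_\star$, equation (3) gives $f_\star-\tilde f^{k+1}\le q(f_\star-\tilde f^k)$. Now iterate from $\tilde f^0=0$. $\square$

*Proof of Theorem 1.* Let $e_t\triangleq f(w_t)-f_\star\ge0$. Averaging Lemma 2 over $z_t$ gives

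$$\mathbb E[D_{t+1}-D_t\mid z_0,\dots,z_{t-1}]\le-\eta e_t+\eta\rho_K.$$

The event $\{t<T\}$ is determined by $z_0,\dots,z_{t-1}$, so we may sum over $t<T$:

$$\mathbb E\Big[\frac{D_T}\eta+\sum_{t=0}^{T-1}e_t\Big]\le\frac{D_0}\eta+\rho_K\,\mathbb E[T]. \tag{8}$$

If $T$ is unbounded, apply this to $\min\{T,N\}$ and let $N\to\infty$ using Fatou's lemma.

Since $\nabla f(w_\star)=0$, smoothness gives $e_T\le\frac\beta2D_T$, and so $D_T/\eta\ge2e_T$. The bracket in (8) is therefore at least

$$e_1+\dots+e_{T-1}+2e_T\ \ge\ (T+1)\big(f(\bar w^K)-f_\star\big).$$

Also $\rho_K\ge0$, because $\ell_z(w_\star)\ge m_z$. This proves (7), and (5) is the case of constant $T$.

Finally, whenever $b\ge m$,

$$\max\{b-m,\ c-b\}=(b-c)+\max\{c-m,\ 2(c-b)\}\le(b-c)+2(c-m)_+.$$

Take $b=\ell_z(w_\star)$, $c=\tilde f^K$ and $m=m_z$. Averaging over $z$ and applying Lemma 3 gives (6). $\square$

### 4.2 Recovering the Original Bound

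**Corollary 1** (Special Cases)**.** *In the setting of Theorem 1, the following hold.*

1. *If $T$ is fixed and $\tilde f^K\le m_z$ for all $z$, then $(\mathcal C)$ holds in expectation.*
2. *If $T$ is fixed, $\tilde f^K\le f_\star$ and $\ell_z(w_\star)\le\epsilon$ for all $z$, then $(\mathcal C)$ holds in expectation with $\epsilon$ in place of $q^Kf_\star$.*
3. *If every step uses the full batch and the stages end by rule (4), then every completed stage satisfies $(\mathcal C)$, even without the term $q^Kf_\star$.*

*Proof.* Part 1 follows from (5) and (6). In part 2, both entries of the maximum defining $\rho_K$ are at most $\epsilon$.

In part 3 the only loss is $f$, and $T$ is deterministic. We show by induction that $\tilde f^k\le f_\star$ and that stage $k$ starts within distance $R$ of $w_\star$. Both statements hold for $k=0$. If they hold for $k$, then $\rho_k=0$ and (5) is the asserted bound. By Lemma 2 the distance to $w_\star$ does not increase, so the next stage also starts within distance $R$. By (5), (4) and (3),

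$$f(\bar w^k)-f_\star\le\frac{R^2}{\eta(T+1)}<\frac{\phi-1}{\phi+1}\big(f(\bar w^k)-\tilde f^k\big)\le q\big(f(\bar w^k)-\tilde f^k\big)=f(\bar w^k)-\tilde f^{k+1}.$$

Hence $\tilde f^{k+1}\le f_\star$. $\square$

## 5 Counterexamples

We now show that $(\mathcal C)$ fails for both ways of choosing $T$. Both examples use uniform sampling, $\beta=1$, $\eta=\frac12$ and $\phi=2$, so that $q=\frac23$. They satisfy every hypothesis of the original theorem.

### 5.1 Stages Ended by the Stopping Rule

**Setting.** Let $d=1$ and take the two losses

$$\ell_1(w)=8,\qquad\ell_2(w)=\tfrac12w^2.$$

Then $f(w)=4+\frac14w^2$, $w_\star=0$ and $f_\star=4$. The initial point is $1$ and $R=1$. Rule (4) reads $T+1>6/(f(\bar w^k)-\tilde f^k)$.

**Proposition 1** (Stalling)**.** *On every run, all stages terminate and $(\mathcal C)$ is violated for every $K\ge12$.*

*Proof.* Since $f(1)<6$, the rule permits a first step. This step leads to $w_1=1$ or $w_1=\frac12$, according to the sample drawn. Since $f\ge4$, stage $0$ then ends.

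By (3) and $f\ge4$, every later AOV is at least $\frac43$. This exceeds the value of $\ell_2$ at both $1$ and $\frac12$, so the second sample receives step size zero. The first sample has zero gradient. Hence no later step moves the iterate.

All stages $K\ge1$ therefore have the same output value $F\in\{f(\frac12),f(1)\}$, and

$$f(\bar w^K)-f_\star=F-4\ge\tfrac1{16}.$$

We have $\frac43\le\tilde f^1\le\frac{17}{12}$ and $4<F\le\frac{17}4$. Thus (3) gives

$$0<F-\tilde f^K=q^{K-1}(F-\tilde f^1)<3q^{K-1}.$$

So stage $K$ terminates, and its length satisfies $\frac2{T+1}<\frac13(F-\tilde f^K)<q^{K-1}$. As $|w_0-w_\star|\le1$, the right-hand side of $(\mathcal C)$ is less than $q^{K-1}+4q^K=\frac{11}2q^K$. For $K\ge12$ we have $q^K<\frac1{128}$, so this is less than $\frac1{16}$. $\square$

The violation occurs on every run, so it also occurs in expectation. Every iterate has error at least $\frac1{16}$, so returning the best point from all stages does not help.

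**Observation.** The same losses show that the error floor $\rho_K$ in (5) is attained. Run one stage with any AOV $c\in(0,4]$ from $w_0=\sqrt{2c}$. The iterate never moves, so its error is $c/2$ for every $T$. The floor is

$$\tfrac12\max\{0,c-8\}+\tfrac12\max\{0,c\}=c/2.$$

For $c=4$ the AOV equals $f_\star$ and the error stays at $2$. This also refutes Lemma 2 of Paren et al., according to which the error would tend to zero.

### 5.2 Stages of Fixed Length

**Setting.** Let $T=15$ and $d=n=630$. With $u_1,\dots,u_n$ the standard basis, take

$$\ell_z(w)=\tfrac12\|w-u_z\|^2,\qquad z=1,\dots,n.$$

Then $w_\star=(\frac1n,\dots,\frac1n)$, $f_\star<\frac12$ and $f(w)-f_\star=\frac12\|w-w_\star\|^2$. The initial point is the origin. We count non-zero coordinates, as is usual in lower bounds for first-order methods (Nesterov, 2004).

**Proposition 2** (No Step Size Rule Suffices)**.** *Let the step sizes $\gamma_t\in[0,\eta]$ be chosen by any rule. If $w_0$ in $(\mathcal C)$ denotes the initial point, then $(\mathcal C)$ fails at $K=20$ on every run. If $w_0$ denotes the previous output, then $(\mathcal C)$ fails in expectation for some $1\le K\le20$.*

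*Proof.* A step maps $w$ to $(1-\gamma_t)w+\gamma_tu_{z_t}$, so it creates at most one new non-zero coordinate. Stages $0$ to $20$ contain $315=n/2$ steps. Every iterate in these stages thus has at least $n/2$ zero coordinates, and

$$f(\bar w^{20})-f_\star\ge\frac12\cdot\frac n2\cdot\frac1{n^2}=\frac1{4n}=\frac1{2520}>q^{20}. \tag{9}$$

For $w_0=0$, the right-hand side of $(\mathcal C)$ is $\frac1{8n}+q^{20}f_\star<\frac1{4n}$. This proves the first claim.

For the second, let $x_k\triangleq\mathbb E[f(\bar w^k)]-f_\star$. All iterates lie in the convex hull of $0,u_1,\dots,u_n$, so $x_0\le\frac12$. If $(\mathcal C)$ held in expectation with $w_0=\bar w^{k-1}$ for $k=1,\dots,20$, then $x_k\le\frac14x_{k-1}+\frac12q^k$. Induction would give $x_k\le q^k$, contradicting (9). $\square$

## 6 Discussion

We have shown that the convergence theorem stated for global ALI-G+ is false, and have given a short proof of a corrected version. The failure has a simple cause. Once the shared AOV rises above the loss of a sample, that sample is ignored, however useful its gradient may be. The last term of (6) accounts for this.

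Our results have two limitations. For random stage lengths we obtain the weighted bound (7), and we do not claim its unweighted form. Moreover, the counterexamples concern the global algorithm, so they do not contradict the experiments of Paren et al. with one AOV per sample. Lemma 2 applies unchanged when $c$ depends on the sample, which makes it a natural starting point for analysing that version.

## References

Leonard Berrada, Andrew Zisserman, and M. Pawan Kumar. Training neural networks for and by interpolation. *International Conference on Machine Learning*, 2020.

Guillaume Garrigos, Robert M. Gower, and Fabian Schaipp. Function value learning: Adaptive learning rates based on the Polyak stepsize and function splitting in ERM. *arXiv:2307.14528*, 2023.

Robert M. Gower, Guillaume Garrigos, Nicolas Loizou, Dimitris Oikonomou, Konstantin Mishchenko, and Fabian Schaipp. Analysis of an idealized stochastic Polyak method and its application to black-box model distillation. *arXiv:2504.01898*, 2025.

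Elad Hazan and Sham M. Kakade. Revisiting the Polyak step size. *arXiv:1905.00313*, 2019.

Nicolas Loizou, Sharan Vaswani, Issam Laradji, and Simon Lacoste-Julien. Stochastic Polyak step-size for SGD: An adaptive learning rate for fast convergence. *International Conference on Artificial Intelligence and Statistics*, 2021.

Yurii Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

Francesco Orabona and Ryan D'Orazio. New perspectives on the Polyak stepsize: Surrogate functions and negative results. *arXiv:2505.20219*, 2025.

Antonio Orvieto, Simon Lacoste-Julien, and Nicolas Loizou. Dynamics of SGD with stochastic Polyak stepsizes: Truly adaptive variants and convergence to exact solution. *Neural Information Processing Systems*, 2022.

Alasdair Paren, Rudra P. K. Poudel, and M. Pawan Kumar. Faking interpolation until you make it. *Transactions on Machine Learning Research*, 2022.

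Boris T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 1969.

Fabian Schaipp, Robert M. Gower, and Adrien Taylor. Step-size stability in stochastic optimization: A theoretical perspective. *International Conference on Machine Learning*, 2026. arXiv:2602.09842.
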